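# How More Communication Raises the Generalization Error of Non-Convex Federated Learning: Matching Worst-Case Bounds for Every Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ clients with $n$ samples each run Stochastic Gradient Descent (SGD), and that a server averages their models $R$ times. Chor, Sefidgaran and Zaidi asked how the generalization error depends on $R$ when the data and the number of gradient steps are fixed. Upper bounds and experiments suggest that it grows. We determine its worst-case value, up to constant factors, for bounded $L$-smooth non-convex losses and learning rates $q/(Lt)$. For one epoch, $q=1$ and equally spaced rounds, it is
$$\Theta\Big(\frac{R^{2/3}}{K\,n^{2/3}}+\frac{R^{3/2}}{K^2\sqrt n}\Big)\quad\text{if }R\le K,\qquad\qquad \Theta\Big(\frac1{\sqrt{nK}}\Big)\quad\text{if }R> K .$$
The result covers every $q>0$ and every communication schedule, and shows that only two rounds matter: those on either side of a critical time. The upper bound rests on a second-order leave-out inequality, valid for any learning algorithm, and can be polynomially smaller than first-order stability bounds. The lower bound holds with i.i.d. data in polynomial dimension.

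## I. Introduction and Problem Setup

Let each of $K$ clients hold a dataset $S_k=(Z_k^{(1)},\dots,Z_k^{(n)})$, where all $nK$ samples are drawn independently from a distribution $\mu$ on $\mathcal Z$. The clients start from a common data-independent model in $\mathbb R^d$ and take $T\ge n$ steps, cycling through their data. At step $t$, client $k$ updates its model by
$$W_k\leftarrow W_k-\eta_t\nabla\ell\big(Z_k^{(i(t))},W_k\big),\qquad i(t)\in[n],\quad i(t)\equiv t \pmod n. \tag{1}$$

A *communication schedule* is a set $\mathcal C\subseteq[T]$ that contains $T$. After every step $t\in\mathcal C$, the server replaces all models by their average, so there are $R=|\mathcal C|$ rounds. The output $\overline W$ is the last average. The algorithm FL-SGD of Chor, Sefidgaran and Zaidi [1], a form of federated averaging [2], is the case $T=n$ and $\mathcal C=\{n/R,2n/R,\dots,n\}$.

With $S=(S_1,\dots,S_K)$, the generalization error of a model $w$ is
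$$\operatorname{gen}(S,w)=\mathbb E_{Z\sim\mu}\,\ell(Z,w)-\frac1{nK}\sum_{k,i}\ell\big(Z_k^{(i)},w\big).$$
The question raised in [1] can be put as follows.

*With the data and the computation held fixed, how much does communication change $\mathbb E\operatorname{gen}(S,\overline W)$?*

Experiments on least squares [1] and on deep networks [3] show an increase with $R$, and several upper bounds increase with $R$ too [1], [3], [4]. An increasing upper bound does not show that the error itself increases. That requires a lower bound for many rounds which exceeds an upper bound for few rounds.

### A. Main Contributions

We answer the question in the standard setting of non-convex stability theory [5]: bounded smooth losses and learning rates proportional to $1/t$. Theorem 1 gives matching upper and lower bounds for all $n$, $K$ and $\mathcal C$. They agree up to constants for up to $n^{1/(2q)}$ epochs, and up to a factor $\log^2(2T)$ beyond that.

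For equally spaced rounds, the worst-case error grows polynomially in $R$ and saturates at $R=K^{1/q}$. The growth occurs on a single fixed learning problem. For general schedules, the timing of the rounds matters more than their number. Two rounds can cost as much as communication after every step, while communication after every step of the second half of training costs only a constant factor.

The upper bound uses an inequality (Lemma 1) that controls generalization through the squared influence of blocks of samples. The lower bound uses a loss under which a round of communication lets the clients amplify what all of them have memorized.

### B. Related Works

The upper bound of [1] concerns Bregman losses and builds on the analysis of Barnes, Dytso and Poor [6]. PAC-Bayes and rate-distortion bounds that depend on $R$ appear in [3] and, for Markovian data, in [4]. Strongly convex losses are treated in [7], and the effect of heterogeneity on stability in [8]. Gu et al. [9] study the benefit of local steps through a diffusion limit near a manifold of minimizers. We know of no earlier matching bounds in $R$ for non-convex losses.

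The closest bound in our setting is that of Sun, Shen and Tao [10], which extends [5]. For full participation, randomly sampled gradients and $q\le1$, it is of order $(T^q/K)^{1/(q+1)}/n$. At fixed $T$ it does not depend on $R$, and it is the saturation level in Theorem 1. Lower bounds on the *stability* of centralized non-convex SGD are given in [11]. Instability alone does not imply a large generalization error.

Several of our tools have precedents. Lemma 1 refines the leave-one-out identity [12] and mean-square model stability [13]. It borrows the dyadic telescoping of conditional expectations that [14] uses for tail bounds. Storing the training set in the iterate is a device from convex lower bounds [15], [16]. The map $\phi$ of Section IV is the product feature map of [17], and the convex-envelope extension in Lemma 5 follows [18].

### C. Notations and Organization of the Paper

Section II states the results, Section III works through an example, and Section IV proves the theorems. The lemmas are proved in the Appendix.

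We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or operator norm. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $q$. The restriction of a vector $v$ to a set $I$ of coordinates is $v_I$.

## II. Main Results

### A. Assumptions and Some Preliminaries

**Assumption 1.** For every $z$, the function $\ell(z,\cdot):\mathbb R^d\to[0,1]$ is $L$-smooth, that is, its gradient is $L$-Lipschitz.

**Assumption 2.** The learning rates are $\eta_t=q/(Lt)$ for a fixed $q>0$.

Assumption 1 implies $\|\nabla\ell\|\le\sqrt L$, as one sees by comparing the loss at the two points $w\pm\nabla\ell(z,w)/L$. A *problem* consists of a dimension, a distribution, an initial model, and a loss satisfying Assumption 1. We study
$$\mathcal G(\mathcal C)=\sup_{\text{problems}}\big|\mathbb E\operatorname{gen}(S,\overline W)\big|.$$

The main tool for the upper bound applies to any algorithm. Let $W$ be a square-integrable function of independent samples $Z_1,\dots,Z_N$. For $B\subseteq[N]$, let $\mathbb E_B$ integrate out the samples indexed by $B$. With $Z_i'$ an independent copy of $Z_i$, put
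$$\sigma(B)^2=\mathbb E\|W-\mathbb E_BW\|^2,\qquad \Delta_i=\mathbb E\big[\ell(Z_i',W)-\ell(Z_i,W)\big].$$
A *splitting tree* of $B_0\subseteq[N]$ is the family of sets, including $B_0$, obtained by repeatedly splitting sets into two nonempty parts until only singletons remain.

**Lemma 1 (Second-order leave-out inequality).** *If every $\ell(z,\cdot)$ is $G$-Lipschitz and $L$-smooth, then for every splitting tree $\mathcal T$ of $B_0$,*
$$\Big|\sum_{i\in B_0}\Delta_i\Big|\le G\sqrt{|B_0|}\,\sigma(B_0)+L\sum_{B\in\mathcal T}\sqrt{|B|}\,\sigma(B)^2 .$$

For example, let $W$ be the one-shot average of $K$ arbitrary local learners, each of variance at most $V^2$. Then $\sigma(B)\le V/K$ within each client, and a balanced tree gives
$$|\mathbb E\operatorname{gen}|\le \frac{GV}{K\sqrt n}+O\Big(\frac{LV^2}{K^2}\Big).$$
The usual leave-one-out argument gives only $O(GV/K)$.

### B. Matching Bounds on the Expected Generalization Error

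Define the *critical time* $t_*$ and the two rounds around it:
$$t_*=TK^{-1/q},\qquad t_-=\max\{t\in\mathcal C\cup\{0\}:t<t_*\},\qquad t_+=\min\{t\in\mathcal C:t\ge t_*\}.$$
Put $\gamma=(t_*/t_+)^q=(T/t_+)^q/K$, which lies in $[1/K,1]$, and
$$m_0=\min\{n,\ t_-,\ t_*^{q/(q+1)}\},\qquad m_1=\min\{n,\ t_+^{2q/(2q+1)}\},\qquad m_2=\min\{n,\ t_+^{q/(q+1)}\}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $n\le T\le n^{1+1/(2q)}$. For every $K$ and every schedule $\mathcal C$,*
$$\mathcal G(\mathcal C)\asymp\frac{m_0+\gamma\sqrt{m_1}+\gamma^2m_2}{n}. \tag{2}$$
*Moreover:*

*(i) For larger $T$, the lower bound still holds, and the upper bound holds with an extra factor $\log^2(2T)$.*

*(ii) The lower bound is attained with $\mathbb E\operatorname{gen}>0$, in a dimension polynomial in $T$ and $K$.*

*(iii) The upper bound also holds when the clients have different distributions, the population risk being the average of theirs.*

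The proof is given in Section IV.

The formula reflects the following mechanism. A small perturbation at time $s$ can grow by a factor $(t/s)^q$ by time $t$. Within one client this growth nearly stops at unit size, because gradients are bounded. Averaging divides the perturbation by $K$, which leaves it room to grow again. After a round at time $t_+$ it can regrow to size $\gamma$, and $t_*$ is the last time from which it can recover the whole factor $K$. The term $m_0$ counts the samples that can be fully memorized through round $t_-$. The other two terms are the linear and quadratic responses of the loss to a client whose influence is $\gamma$.

One often trains on a smooth surrogate and evaluates a different loss. Let $\mathcal G_{\rm Lip}(\mathcal C)$ be the worst case when training uses $\ell$ as above, while $\operatorname{gen}$ is computed with an arbitrary $\sqrt L$-Lipschitz loss with values in $[0,1]$.

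**Theorem 2.** *Under the conditions of Theorem 1, $\ \mathcal G_{\rm Lip}(\mathcal C)\asymp(m_0+\gamma m_2)/n$.*

Thus an argument that uses only the boundedness and the Lipschitz constant of the evaluated loss cannot in general give (2).

### C. Effect of Communication Rounds $R$

Adding rounds can only increase $t_-$ and decrease $t_+$. Neither change decreases the right side of (2). So the statement in the title of [1] holds here in the worst case, up to constants. For equally spaced rounds we obtain the rate of increase.

**Corollary 1.** *Let $T=n$, let $R$ divide $n$, and let $\mathcal C_R=\{n/R,2n/R,\dots,n\}$. Then*
$$\mathcal G(\mathcal C_R)\asymp\begin{cases}\dfrac{R^{2q^2/(2q+1)}}{K\,n^{(q+1)/(2q+1)}}+\dfrac{R^{q(2q+1)/(q+1)}}{K^2\,n^{1/(q+1)}}, & R\le K^{1/q},\\[3mm] (nK)^{-1/(q+1)}, & R>K^{1/q}.\end{cases}$$
*For each $R\le K^{1/q}$ there is one problem on which the error with $R$ rounds is positive and, for every divisor $R'\le R$ of $n$, is $\gtrsim(R/R')^{2q^2/(2q+1)}$ times the absolute error with $R'$ rounds.*

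*Proof.* If $R\le K^{1/q}$, then $t_-=0$, $t_+=n/R$ and $\gamma=R^q/K$. Otherwise $t_*\le t_+\le2t_*$, so $\gamma\asymp1$ and (2) is of order $t_*^{q/(q+1)}/n$. For the last claim, take the problem that attains the lower bound for $R$, and apply the upper bound for $R'$ to it. ∎

For $q=1$, Theorem 2 gives in the same way
$$\mathcal G_{\rm Lip}(\mathcal C_R)\asymp\frac{\sqrt{\min\{R,K\}}}{K\sqrt n}.$$
For $K\le n$ the endpoints are $1/(K\sqrt n)$ and $1/\sqrt{nK}$. Up to a batch-size factor, these are the rates suggested heuristically for $R=1$ and $R=n$ in [1, Sec. II-C].

Our results are worst-case statements, and the hard problems are non-convex and high-dimensional. The matching bounds do not cover constant learning rates, and they do not identify the schedule with the smallest population risk.

## III. A Worked Example

Take $q=1$, $K\ge2$ and $T=n=K^3$. Theorem 1 gives the following orders.

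| Schedule | Rounds | $\mathcal G$ |
|---|---|---|
| One-shot averaging | $1$ | $K^{-3}$ |
| Equally spaced | $R\le K^{3/5}$ | $R^{2/3}K^{-3}$ |
| Equally spaced | $K^{3/5}\le R\le K$ | $R^{3/2}K^{-7/2}$ |
| Equally spaced | $R\ge K$ | $K^{-2}$ |
| After steps $n/K$ and $n$ only | $2$ | $K^{-2}$ |
| After every step $t>n/2$ | $\lceil n/2\rceil$ | $K^{-3}$ |

The rate in [10] is $K^{-2}$ for every $R$. The last two rows show that the number of rounds alone does not determine the error.

## IV. Proofs of Theorems 1 and 2

Rescaling $w$, we assume $L=1$. Then $\eta_t=q/t$ and $\|\nabla\ell\|\le1$. For integers $1\le s\le t$, the bounds $a-a^2/2\le\log(1+a)\le a$ give
$$(t/s)^q\lesssim\prod_{j=s+1}^t(1+\eta_j)\le(t/s)^q. \tag{3}$$

### A. Upper Bounds

Fix a client $k$. In this subsection, $\Delta_i$ and $\sigma(B)$ refer to $W=\overline W$ and to the samples of that client, indexed by $[n]$. It suffices to bound $|\sum_i\Delta_i|/n$. We use only the independence of the samples, which gives (iii).

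**Lemma 2.** *(a) Replacing $Z_k^{(i)}$ by any other point moves $\overline W$ by $\lesssim t_*^q/i^{q+1}$.*

*(b) For an integer $m\ge1$, let $\epsilon_m=t_+^q/m^{q+1}$. If $B\subseteq[m,2m)\cap(t_-,t_+]$, then*
$$\sigma(B)\lesssim\gamma\log\big(1+\sqrt{|B|}\,\epsilon_m\big).$$

By (a), $|\Delta_i|\lesssim\min\{1,t_*^q/i^{q+1}\}$. Hence
$$\sum_{i\le t_-}|\Delta_i|\lesssim m_0,\qquad\sum_{i>t_+}|\Delta_i|\lesssim\gamma. \tag{4}$$

Split the remaining indices into the sets $B_m=[m,2m)\cap(t_-,t_+]\cap[n]$, for powers of two $m\le n$. The distinct nonempty intersections of $B_m$ with the dyadic subintervals of $[m,2m)$ form a splitting tree. There are $m/b$ such intervals of length $b$. Lemmas 1 and 2(b) give
$$\Big|\sum_{i\in B_m}\Delta_i\Big|\lesssim\gamma\sqrt m\log(1+\sqrt m\,\epsilon_m)+\gamma^2m\sum_{b=1,2,4,\dots,m}\frac{\log^2(1+\sqrt b\,\epsilon_m)}{\sqrt b}. \tag{5}$$
If $\epsilon_m\ge1$, the sum over $b$ is $\lesssim\log^2(2\epsilon_m)$. If $\epsilon_m<1$, it is $\lesssim\epsilon_m$, because its terms are $\epsilon_m\,y^{-1}\log^2(1+y)$ along the geometric progression $y=\sqrt b\,\epsilon_m$.

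Put $M_1=t_+^{2q/(2q+1)}$ and $M_2=t_+^{q/(q+1)}$. Then
$$\sqrt m\,\epsilon_m=(M_1/m)^{q+1/2},\qquad\epsilon_m=(M_2/m)^{q+1}.$$
Summed over powers of two $m$, the two terms of (5) are therefore bounded, up to constants, by
$$\gamma\sum_{m\le M_1}\sqrt m\log\frac{2M_1}m+\gamma\sum_{m>M_1}\frac{M_1^{q+1/2}}{m^q}\lesssim\gamma\sqrt{M_1},$$
$$\gamma^2\sum_{m\le M_2}m\log^2\frac{2M_2}m+\gamma^2\sum_{m>M_2}\frac{M_2^{q+1}}{m^q}\lesssim\gamma^2M_2.$$

If $T\le n^{1+1/(2q)}$, then $M_1=m_1$ and $M_2=m_2$. With (4), this proves the upper bound in (2). For any $T$, each logarithm in (5) is $\lesssim\log(2T)$. Since $m\le n$, the two sums are also $\lesssim\gamma\sqrt n\log(2T)$ and $\lesssim\gamma^2n\log^2(2T)$. This proves the upper bound in (i).

For Theorem 2, (4) is unchanged. Replacing $\overline W$ by $\mathbb E_{\{i\}}\overline W$ makes $\Delta_i$ vanish, so $|\Delta_i|\le2\sigma(\{i\})$. By Lemma 2(b), the indices in $(t_-,t_+]$ contribute
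$$\lesssim\gamma\sum_{i\ge1}\log\big(1+(M_2/i)^{q+1}\big)\lesssim\gamma M_2.$$

### B. Tools for the Lower Bounds

The loss cannot depend on time. The next lemma shows that one fixed loss can nevertheless run several phases in sequence. It keeps the smoothness constant at exactly $1$, which matters because that constant enters the exponent $q$.

Call $f(z,w)$ *small* if it is $C^2$ in $w$, with $|f|\le\varepsilon_0$ and $\|\nabla^2f\|\le1$. The constant $\varepsilon_0=\varepsilon_0(q)>0$ is fixed in the proof of the lemma.

**Lemma 3 (Phases).** *Let $f_1,\dots,f_J$ be small, with $J\le6$. Let $[\alpha_j,\beta_j]$ be intervals of positive integers with $\alpha_{j+1}\ge4\beta_j$, $\alpha_J=T$ and $\beta_J=\infty$. There are a loss on an enlarged model $(x,w)$, satisfying Assumption 1 with $L=1$, and an initial model $(x_0,0)$, with the following properties for all data and schedules.*

*(a) If $\alpha_j/2<t<2\beta_j$, the gradient step acts on $w$ by $w\leftarrow w-\eta_t\chi\nabla f_j(z,w)$. The weight $\chi\in[0,1]$ may depend on the step, the client and the data. It equals $1$ when $t\in[\alpha_j,\beta_j]$. All other gradient steps leave $w$ unchanged.*

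*(b) At the output, the loss equals $f_J(z,w)$ plus a term independent of $z$.*

For a finite set $I$, define $\phi:\mathbb R^I\to\mathbb R^{2^I}$ by
$$\phi(u)_A=\prod_{i\in A}\sin u_i\prod_{i\notin A}\cos u_i,\qquad A\subseteq I.$$
This is a unit vector. For $i\in I$ and $I'\subseteq I$ it satisfies
$$2\sum_{A\not\ni i}\phi(u)_A\,\phi(u)_{A\cup\{i\}}=\sin2u_i,\qquad\sum_{A\cap I'\ne\emptyset}\phi(u)_A^2=1-\prod_{i\in I'}\cos^2u_i. \tag{6}$$
So $\phi$ stores a vector of large norm in the unit sphere, where quadratic forms of norm one can read its entries.

**Lemma 4 (Folding).** *Let $s\ge1$ and $s'\ge64s$ be integers, and let $0<g\le(s'/s)^q$. There are two small functions of $(u,v)$, independent of $z$, which, run as phases on $[2s,4s]$ and $[16s,\lfloor s'/4\rfloor]$, take a client from $(u,0)$ to $(u,\rho\,\phi(gu))$ with $1\lesssim\rho\le1/2$. This holds if no round occurs during these phases, or if all clients hold the same $u$.*

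**Lemma 5 (Dimension reduction).** *Given a problem with finite $\mathcal Z$ and $0<\varepsilon<1$, there is a problem of dimension polynomial in $T,K,\log|\mathcal Z|$ and $1/\varepsilon$ whose expected generalization error differs from the given one by $\lesssim\sqrt\varepsilon\,T^q$.*

### C. Lower Bounds

**Proposition 1.** *Let $m\in[n]$ and $c\in\mathcal C$ with $m\le c$, and let $1/K\le\theta\le\min\{1,(t_*/c)^q\}$. Put $\delta=m^{-1/2}$ in case (L) and $\delta=1$ in case (Q). Suppose that*
$$\theta\delta\le t_*^q/m^{q+1}. \tag{7}$$
*Then there is a problem with $|\mathcal Z|\lesssim n^3K^4$ on which:*

*(L) $\mathbb E\operatorname{gen}\gtrsim\theta\sqrt m/n$;*

*(Q) $\mathbb E\operatorname{gen}\gtrsim\theta^2m/n$, and $\mathbb E\operatorname{gen}\gtrsim\theta m/n$ for some $1$-Lipschitz evaluated loss with values in $[0,1]$.*

We apply the proposition three times:

- case (Q) with $(m,c,\theta)=(\lfloor m_0\rfloor,t_-,1)$, if $t_-\ge1$;
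- case (L) with $(m,c,\theta)=(\lfloor m_1\rfloor,t_+,\gamma)$;
- case (Q) with $(m,c,\theta)=(\lfloor m_2\rfloor,t_+,\gamma)$.

In each case $1\le m\le c$, and (7) follows from the definition of $m_0$, $m_1$ or $m_2$. The largest of the resulting bounds gives the lower bounds of both theorems, for every $T\ge n$. Lemma 5, with $\varepsilon$ inverse polynomial in $T$ and $K$, gives (ii).

*Proof of Proposition 1.* Let $\mu$ be uniform on a set $\mathcal Z$ of size $\lceil Cn^3K^4\rceil$, with $C=C(q)$ large. The probability that two samples coincide is at most $1/(CnK^2)$. Since $|\operatorname{gen}|\le1$ and all the claimed bounds are $\gtrsim1/(nK^2)$, it suffices to prove them on the event that the samples are distinct.

Call $z$ *unseen* if it is not a training sample. Below, $\kappa>0$ is a sufficiently small constant depending on $q$. We arrange that the loss at the output is $-\kappa Q_z$ plus a term independent of $z$, where $Q_z\ge0$, and $Q_z=0$ for unseen $z$. Then
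$$\operatorname{gen}(S,\overline W)=\kappa\Big(\frac1{nK}-\frac1{|\mathcal Z|}\Big)\sum_{k,i}Q_{Z_k^{(i)}}\gtrsim\frac1{nK}\sum_{k,i}Q_{Z_k^{(i)}}. \tag{8}$$

Suppose first that $T<4m$. By (7), all the claimed bounds are $\lesssim1/(nK)$. Take $\ell(z,w)=\frac12-\kappa\arctan w_z$ on $\mathbb R^{\mathcal Z}$, started at $0$. Unseen coordinates stay zero. For a training sample $z$, the mean of $w_z$ over the clients is at least $\kappa q/(nK)$ after its first use and never decreases. So (8) proves all the claims.

From now on $T\ge4m$. Let $c'$ be the first element of $\mathcal C$ larger than $m/8$, and let $m'=\min\{m,c'\}$. Then $c'\le c$ and $m/8<m'\le m$. We describe at most six phases, which Lemma 3 assembles into one loss. All blocks of $w$ start at zero.

*Step 1: recording.* On a block $u\in\mathbb R^{\mathcal Z}$, run $f_1=-\kappa\sin u_z$ with $\beta_1=\lceil m'/2\rceil$ and $\alpha_1=\lceil\beta_1/2\rceil$. This phase acts only at steps $t\in(m'/8,m']$, which lie in the first epoch. At such a step, a client changes the coordinate of its current sample from $0$ to $\kappa\eta_t\chi\le1/(2m')$. In particular $\|u\|\le1/2$ for every client.

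Call the samples used at steps in $[\alpha_1,\beta_1]$ *marked*. Each client has at least $m'/4$ of them, and each is recorded with a value $\gtrsim1/m'$.

*Step 2: before round $c'$.* We produce a nonnegative block $v\in\mathbb R^I$, with $\|v\|\le1/2$ for every client. We also specify sets $I_z$ that cover $I$, distinct elements $i_z\in I_z$, and a number $\delta'>0$. With $\bar v$ the mean of $v$ over the clients, they will satisfy:

- **(P1)** $\|\bar v_{I_z}\|\le\delta'/K$ for all $z$, and $\bar v_{I_z}=0$ for unseen $z$.
- **(P2)** For marked $z$, $\|\bar v_{I_z}\|\gtrsim\delta'/K$. In case (L), also $\bar v_{i_z}\gtrsim\delta'/K$.
- **(P3)** $\theta\delta\lesssim(T/c')^q\,\delta'/K$.

If $c'<128m$, take $v=u$, $I_z=\{z\}$, $i_z=z$ and $\delta'=1/m'$. Averaging preserves the mean, so Step 1 gives (P1) and (P2). Condition (7) gives (P3).

If $c'\ge128m$, then $m'=m$ and no round occurs in $(m/8,c')$. Apply Lemma 4 to $u$ with $s=2m$, $s'=c'$ and
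$$g=\min\{\delta m,\ (c'/2m)^q\}.$$
Put $\delta'=g/m\le\delta$. Client $k$ obtains $\rho_k\phi(\omega_k)$, where $\omega_k$ is $g$ times its block $u$. The vector $\omega_k$ has at most $m$ nonzero entries, all at samples of client $k$. They lie in $[0,\delta']$, and they are $\gtrsim\delta'$ at marked samples.

Let $v$ consist of the coordinates indexed by nonempty sets $A\subseteq\mathcal Z$, with $I_z=\{A:z\in A\}$ and $i_z=\{z\}$. Only the client $k$ that owns $z$ contributes to $\bar v_{I_z}$, and (6) gives $\|\bar v_{I_z}\|=\rho_k\sin(\omega_{k,z})/K$. In case (L) we have $\|\omega_k\|^2\le m\delta^2=1$. The product of the cosines is then at least $1/2$, so $\bar v_{i_z}\ge\frac12\|\bar v_{I_z}\|$. This proves (P1) and (P2).

If $\delta'=\delta$, then (P3) follows from $\theta\le(T/c)^q/K$ and $c'\le c$. Otherwise $(T/c')^q\delta'/K=2^{-q}t_*^q/m^{q+1}$, and (P3) follows from (7).

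*Step 3: after round $c'$.* We define a nonnegative block $y$, with $\|y\|\le1/2$ for every client, and functions $Q_z(y)$.

If $T<128c'$, add no phase. Let $y=v$ and
$$Q_z(y)=y_{i_z}\ \text{ in case (L)},\qquad Q_z(y)=\|y_{I_z}\|^2\ \text{ in case (Q)}.$$
Here (P3) says that $\delta'/K\gtrsim\theta\delta$.

If $T\ge128c'$, we use that all clients hold $\bar v$ after round $c'$. Apply Lemma 4 to this block with $s=2c'$, $s'=T$ and
$$g=\min\{\theta\delta K/\delta',\ (T/2c')^q\}.$$
By (P3), $g\delta'/K\asymp\theta\delta$. The result is a new block $y=\rho\,\phi(\omega)$, where $\omega=g\bar v$ has entries in $[0,1]$ by (P1). Let
$$Q_z(y)=2\sum_{A\not\ni i_z}y_A\,y_{A\cup\{i_z\}}\ \text{ in case (L)},\qquad Q_z(y)=\sum_{A\cap I_z\ne\emptyset}y_A^2\ \text{ in case (Q)}.$$
By (6), the first equals $\rho^2\sin(2\omega_{i_z})$. Since $\cos^2a\le e^{-a^2}$ on $[0,1]$, the second is at least $\rho^2(1-e^{-\|\omega_{I_z}\|^2})$.

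In both situations, (P2) shows that the mean $\bar y$ over the clients satisfies, for every marked $z$,
$$Q_z(\bar y)\gtrsim\theta/\sqrt m\ \text{ in case (L)},\qquad Q_z(\bar y)\gtrsim\theta^2\ \text{ in case (Q)}. \tag{9}$$
For unseen $z$, (P1) gives $Q_z(\bar y)=0$.

*Step 4: reading.* Let $\zeta$ be a smooth radial cutoff of fixed profile, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. The last phase is $f_J=-\kappa\,\zeta(y)Q_z(y)$. It is small, because $Q_z$ is a linear or quadratic form of norm at most one.

The spacing required by Lemma 3 holds. The phases of Step 2 start at $4m\ge4\beta_1$. Those of Step 3 start at $4c'$, while all earlier intervals end by $c'$. Every interval but the last ends by $T/4$.

The last phase acts at steps $t>T/2$, and we check that it preserves (9). Its steps have total length at most $2\kappa\sum_{T/2<t\le T}\eta_t\le1/2$, so $y$ stays in the unit ball. Each $Q_z$ has nonnegative coefficients, so each step can only increase the entries of $y$. Hence the entries of $\bar y$ and the values $Q_z(\bar y)$ can only increase.

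It also preserves $Q_z=0$ for unseen $z$. In case (Q), a step only rescales coordinates. In case (L), a step on a sample $z'$ either changes only $y_{i_{z'}}$, or adds a multiple of $y_{A\triangle\{i_{z'}\}}$ to each $y_A$. So $y_{i_z}$, or respectively every $y_A$ with $i_z\in A$, stays zero.

There are $\gtrsim mK$ marked samples, so (8) and (9) give the bounds for $\ell$. In case (Q), $\sqrt{Q_z}$ is the norm of a coordinate projection. The evaluated loss $1-\min\{1,\sqrt{Q_z(y)}\}$ is therefore $1$-Lipschitz, and the same computation gives an error $\gtrsim\theta m/n$. ∎

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

Let $h_i(z,w)=\mathbb E\,\ell(Z_i',w)-\ell(z,w)$, so that $\Delta_i=\mathbb E\,h_i(Z_i,W)$. This function is $2L$-smooth in $w$. For fixed $w$, both $h_i(Z_i,w)$ and its gradient have mean zero.

For $i\in B$, put $U_{i,B}=\nabla h_i(Z_i,\mathbb E_BW)$. Expand $h_i$ around $\mathbb E_{\{i\}}W$, which is independent of $Z_i$. The constant term and $\langle U_{i,\{i\}},\mathbb E_{\{i\}}W\rangle$ have mean zero, so
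$$\big|\Delta_i-\mathbb E\langle U_{i,\{i\}},W\rangle\big|\le L\,\sigma(\{i\})^2. \tag{10}$$

Let $B^+$ denote the parent of $B$. Put $Y_{i,B_0}=U_{i,B_0}$, and $Y_{i,B}=U_{i,B}-U_{i,B^+}$ for $B\ne B_0$. Telescoping along the tree gives
$$\sum_{i\in B_0}U_{i,\{i\}}=\sum_{B\in\mathcal T}\sum_{i\in B}Y_{i,B}.$$

Conditionally on the samples outside $B$, both $\mathbb E_BW$ and $\mathbb E_{B^+}W$ are constant. The vectors $Y_{i,B}$, $i\in B$, are then independent and centered. We may therefore replace $W$ by $W-\mathbb E_BW$ and apply the Cauchy–Schwarz inequality:
$$\Big|\mathbb E\Big\langle\sum_{i\in B}Y_{i,B},W\Big\rangle\Big|\le\sigma(B)\Big(\sum_{i\in B}\mathbb E\|Y_{i,B}\|^2\Big)^{1/2}. \tag{11}$$

A variance is at most the corresponding second moment. Thus $\mathbb E\|Y_{i,B_0}\|^2\le G^2$ and, for $B\ne B_0$,
$$\mathbb E\|Y_{i,B}\|^2\le L^2\,\mathbb E\|\mathbb E_BW-\mathbb E_{B^+}W\|^2=L^2\big(\sigma(B^+)^2-\sigma(B)^2\big).$$
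Since $a\sqrt{b^2-a^2}\le b^2/2$, the right side of (11) is at most $\frac L2\sqrt{|B^+|}\,\sigma(B^+)^2$ for $B\ne B_0$. Each internal node has two children, and (10) accounts for the leaves. Summing proves the lemma. ∎

### B. Proof of Lemma 2

Compare two runs whose data differ only at client $k$. Let $d_t$ be the sum over the clients of the distances between their two models, after step $t$ and any averaging at that step. Averaging does not increase this sum, so
$$d_t\le(1+\eta_t)d_{t-1}+2\eta_t\mathbf 1\{\text{step }t\text{ uses a replaced sample}\}. \tag{12}$$
The two outputs are at distance $d_T/K$.

(a) The $e$-th use of sample $i$ is at time $i+(e-1)n\ge ei$. By (3) and (12),
$$d_t\le2q\,t^q\sum_{e\ge1}(ei)^{-q-1}\lesssim t^q/i^{q+1}. \tag{13}$$
Take $t=T$.

(b) Let $r=\sqrt{|B|}\,\epsilon_m$. The Efron–Stein inequality bounds the variance of a function of independent samples by half the sum of its mean squared changes under resampling of one sample. If $r\le1$, this inequality, applied conditionally on the samples outside $B$, and (a) give $\sigma(B)\lesssim\sqrt{|B|}\,t_*^q/m^{q+1}=\gamma r$.

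If $r>1$, resample all of $B$ and let $t'=\lfloor t_+r^{-1/q}\rfloor$. Since $|B|\le m$, we have $1\le t'<t_+$. The runs agree through step $t_-$, and there is no round in $(t_-,t_+)$. So only client $k$ differs before the averaging at $t_+$. Efron–Stein and (13) give
$$\mathbb E\,d_{t'}^2\lesssim|B|\,(t')^{2q}/m^{2q+2}\le1.$$
Bounded gradients give
$$d_{t_+}\le d_{t'}+2\sum_{t'<t\le t_+}\eta_t\le d_{t'}+2\log r+2q\log2.$$
Finally, (12) implies $d_t+2\le(1+\eta_t)(d_{t-1}+2)$, so $d_T/K\le\gamma(d_{t_+}+2)$. Hence $\sigma(B)\lesssim\gamma(1+\log r)$. ∎

### C. Proof of Lemma 3

*The loss.* Fix a smooth compactly supported $p$ with $p(a)=a$ on $[0,2]$ and $p\ge0$ on $[0,\infty)$. Choose $\lambda>0$ with $\lambda\|p'\|_\infty\le\frac14$ and $11\lambda\int|p|\le\frac14$. Let $\nu=\min\{1,\frac12\lambda q\log2\}$. Choose smooth functions $\mathrm{off},\mathrm{on}:\mathbb R\to[0,1]$ such that

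- $\mathrm{off}=1$ on $(-\infty,1]$ and $\mathrm{off}=0$ on $[1+\nu/3,\infty)$;
- $\mathrm{on}=0$ on $(-\infty,1+2\nu/3]$ and $\mathrm{on}=1$ on $[1+\nu,\infty)$.

For $x\in\mathbb R^{2J-1}$, put $\chi_j(x)=\mathrm{on}(x_{2j-1})\prod_{i\ge2j}\mathrm{off}(x_i)$ and
$$\ell\big(z,(x,w)\big)=\frac12-\lambda\sum_i\int_0^{x_i}p+\sum_j\chi_j(x)f_j(z,w).$$
The $\chi_j$ have disjoint closed supports. Let $C_0\ge1$ bound the norms of their gradients and Hessians, and take $\varepsilon_0=\min\{\frac18,\frac\lambda2\}/C_0$. Then $\ell\in[0,1]$.

*Smoothness.* Near any point, at most one product $\chi f$ is nonzero. We have $\|\nabla f\|^2\le2\varepsilon_0$. Since $1-\chi$ is nonnegative and $C_0$-smooth, $\|\nabla\chi\|^2\le2C_0(1-\chi)$. The second derivative of $\ell$ in a direction $(\xi,\omega)$ is therefore at most, in absolute value,
$$\big(\tfrac14+C_0\varepsilon_0\big)\|\xi\|^2+2\|\nabla\chi\|\|\nabla f\|\|\xi\|\|\omega\|+\chi\|\omega\|^2$$
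$$\le\big(\tfrac34+C_0\varepsilon_0\big)\|\xi\|^2+\big(\chi+8C_0\varepsilon_0(1-\chi)\big)\|\omega\|^2\le\|\xi\|^2+\|\omega\|^2.$$

*Timing.* Give the coordinates of $x$ the nondecreasing deadlines $D_{2j-1}=\lfloor\alpha_j/2\rfloor$ and $D_{2j}=\beta_j$. The drift $-\partial\ell/\partial x_i$ equals $\lambda x_i$ on $[0,1]$. It is at least $\lambda-C_0\varepsilon_0\ge\lambda/2$ on $[1,1+\nu]$, and nonnegative beyond.

If $D_i=0$, start $x_i$ at $1+\nu$. Otherwise start it at $\prod_{t<D_i}(1+\lambda\eta_t)^{-1}$, so that it reaches $1$ at the beginning of step $D_i$. From then on, the minimum of $x_i$ over the clients either gains at least $\lambda\eta_t/2$ at step $t$ or ends the step at or above $1+\nu$. Averaging cannot lower this minimum. Also $\sum_{D_i\le t<2D_i}\eta_t\ge q\log2$.

So at the beginning of step $t$, every client has $x_i\le1$ if $t\le D_i$, and $x_i\ge1+\nu$ if $t\ge2D_i$. This gives (a). At the output $x_{2J-1}\ge1+\nu$, so $\chi_J=1$ and the other $\chi_j$ vanish. This gives (b). ∎

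### D. Proof of Lemma 4

With $\xi$ a vector of independent uniform signs,
$$\langle\phi(u),\phi(u')\rangle=\prod_i\cos(u_i-u_i')=\mathbb E\cos\langle\xi,u-u'\rangle.$$
Differentiating gives $\|D\phi[h]\|=\|h\|$ and $\|D^2\phi[h,h]\|^2=\mathbb E\langle\xi,h\rangle^4\le3\|h\|^4$. With $\zeta$ the cutoff of Step 4, the function $F(u,v)=\zeta(v)\langle v,\phi(u)\rangle$ and its Hessian are thus bounded by absolute constants.

Put $\Lambda=(s'/s)^q$. The first phase is $-\kappa\Lambda^{-2}F(gu,\Lambda v)$. It is small for small $\kappa$, since $g\le\Lambda$ and $\Lambda\ge1$. Suppose that $v$ is a multiple of $\phi(gu)$ and $\|\Lambda v\|\le1$. The gradient in $u$ then vanishes, because $\|\phi\|\equiv1$. A step adds $\kappa\Lambda^{-1}\eta_t\chi\,\phi(gu)$ to $v$. If $\kappa q\log8\le1$, the phase therefore ends with
$$v=\kappa\Lambda^{-1}\Sigma\,\phi(gu),\qquad q\log2\le\Sigma\le q\log8.$$

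Choose $0<r_0\le1/2$ with $8r_0^2\le\varepsilon_0$. Choose a $C^2$ function $H$ with $|H''|\le1$, equal to $r^2/2$ on $[0,r_0]$ and constant beyond $4r_0$. The second phase is $-H(\|v\|)$. It is small, since its Hessian has eigenvalues $-H''(r)$ and $-H'(r)/r$ at $r=\|v\|$.

While $\|v\|\le r_0$, a step of this phase multiplies $v$ by $1+\eta_t\chi$. By (3), the product of these factors is at most $\Lambda$ and is $\gtrsim\Lambda$. Taking $\kappa q\log8\le r_0$ keeps $v$ in this region and gives $1\lesssim\rho\le r_0$.

If all clients hold the same $u$, their blocks $v$ are multiples of one vector. Averaging then preserves the upper and lower bounds on the coefficient at each step. ∎

### E. Proof of Lemma 5

Translate so that the initial model is $0$. Let $X$ be the set of all models that occur for any dataset, and let $V=X\cup\{\nabla\ell(z,x):z\in\mathcal Z,\ x\in X\}$. These vectors have norm $\lesssim\log(2T)$, and $\log|V|\lesssim nK\log|\mathcal Z|+\log(2KT)$. By the Johnson–Lindenstrauss lemma, there is a linear map $\Pi$ into dimension $\lesssim\varepsilon^{-2}\log^4(2T)\log(2|V|)$ that changes each inner product within $V$ by at most $\varepsilon$.

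Fix $z$. For $x\in X$ define
$$p_x^\pm(y)=\ell(z,x)+\langle\Pi\nabla\ell(z,x),y-\Pi x\rangle\pm\tfrac12\|y-\Pi x\|^2,$$
and put $p^+=\min\{1,\min_xp_x^+\}$ and $p^-=\max\{0,\max_xp_x^-\}$.

Consider the minima over $y$ of $p_x^+-p_{x'}^-$, of $p_x^+$, and of $1-p_x^-$. Completing the square shows that each is an affine function of a bounded number of inner products within $\Pi V$, with absolute coefficients. When $\Pi$ is the identity these minima are nonnegative, by Assumption 1. Hence $p^-\le p^++C\varepsilon$ for an absolute constant $C$.

The function $E=p^++C\varepsilon+\frac12\|\cdot\|^2$ is a minimum of quadratics with Hessian at most $2I$. So $E(y+h)+E(y-h)\le2E(y)+2\|h\|^2$. Its convex envelope $\check E$ satisfies the same inequality, as one sees by shifting every point of a convex combination by $\pm h$. Thus $\check E$ is convex and $2$-smooth, and $f=\check E-\frac12\|\cdot\|^2$ is $1$-smooth. Since $p^-+\frac12\|\cdot\|^2$ is convex and lies below $E$,
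$$p^-\le f\le p^++C\varepsilon.$$

The function $f-p_x^-$ is nonnegative and $2$-smooth, and is at most $C\varepsilon$ at $\Pi x$. Its gradient there is therefore $O(\sqrt\varepsilon)$. So the loss $\tilde\ell(z,\cdot)=f/(1+C\varepsilon)$ satisfies Assumption 1. At each $\Pi x$, its value and gradient are within $O(\sqrt\varepsilon)$ of $\ell(z,x)$ and $\Pi\nabla\ell(z,x)$.

Run the algorithm on $\tilde\ell$ from $0$, with the same data. Let $e_t$ be the largest distance, over the clients, between the new model and the image under $\Pi$ of the old one. Then $e_t\le(1+\eta_t)e_{t-1}+O(\eta_t\sqrt\varepsilon)$, so $e_T\lesssim\sqrt\varepsilon\,T^q$ by (3). Since $\tilde\ell$ is $1$-Lipschitz, the losses at the two outputs differ by $\lesssim\sqrt\varepsilon\,T^q$ for every $z$. ∎
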